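\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Sharp growth thresholds for the influence function in the Cucker--Smale model with variable time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the boundedness of the influence function $\psi$ can be relaxed in Continelli's flocking theorem for the Cucker--Smale model with a continuous delay $0\le\tau(t)\le\bar\tau$. For $\psi(r)=c\ln(e+r)$, all solutions flock for all such delays if and only if $c\bar\tau\le1$ in the case of two agents, and if and only if $c\bar\tau\le2$ in the case of three or more. For two agents and any positive, continuous, monotone $\psi$, the exact condition is $\int_0^\infty\psi e^{-\bar\tau\psi}\,dr=\infty$. For bounded $\psi$ with a fixed positive lower bound, we deduce the optimal exponential dependence of the worst-case flocking estimates on $\|\psi\|_\infty$.
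\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34K20, 34K25, 92D50

\section{Introduction}

The Cucker--Smale system \cite{CS} is a basic multiagent model of collective motion. Each agent steers its velocity towards those of the others, with a strength $\psi$ that depends on their distance. For nonincreasing $\psi$, all initial states lead to a flock exactly when $\psi$ is not integrable \cite{CS,HL}, so flocking can fail only if the interaction is too weak. Influence functions that increase over the interaction range were considered by Motsch and Tadmor \cite{MT}, who found that they can favour consensus.

Since information takes time to travel, many authors have added a delay to the model; see, for instance, \cite{CH,PT} for results with small delays. Rodriguez Cartabia \cite{RC} proved unconditional flocking for a constant delay of any size and a nonincreasing, nonintegrable $\psi$. Continelli \cite{C1} extended this to variable delays $0\le\tau(t)\le\bar\tau$ and to nonmonotone $\psi$, assuming that
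\begin{equation}\label{old}
K:=\|\psi\|_\infty<\infty,\qquad \int_0^\infty\min_{[0,r]}\psi\,dr=\infty .
\end{equation}
The first condition is automatic in \cite{RC}, and becomes a real restriction once $\psi$ is allowed to increase. It also enters the estimates: the decay rate obtained in \cite{C1} is $O(e^{-3K\bar\tau})$ for large $K$. Later results on communication failures and non-universal interaction \cite{CCP,C2}, and on finite propagation speed \cite{HR}, also assume that $\psi$ is bounded. We know of no result for this model in which $\psi$ is unbounded at infinity.

We show that boundedness can be relaxed to logarithmic growth, and we find the critical constant in front of the logarithm for every number of agents. Beyond it, a flock can disperse although the interaction becomes stronger and stronger. The reason is that strongly coupled agents copy past velocities almost without loss, and a variable delay can turn the resulting oscillation into a steady drift.

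Two ingredients of our examples are known. Delays that freeze the retarded argument are the classical extremal delays in the $3/2$ stability theory of Myshkis and Yorke (see \cite{Y,HVL}). The formation of plateaus under a modulated delay was described by M\"uller, Otto and Radons \cite{MOR}, and was recently studied in a Vicsek-type model in \cite{MV}.

We now fix the setting. Let $x_i(t),v_i(t)\in\R^d$ be the positions and velocities of $N\ge2$ agents. For $t>0$ they obey
\begin{equation}\label{cs}
\dot x_i(t)=v_i(t),\qquad \dot v_i(t)=\sum_{j\ne i}a_{ij}(t)\big(v_j(t-\tau(t))-v_i(t)\big),
\end{equation}
where
\[
a_{ij}(t)=\frac1{N-1}\,\psi\big(|x_i(t)-x_j(t-\tau(t))|\big).
\]
Throughout, $\psi:[0,\infty)\to(0,\infty)$ and $\tau:[0,\infty)\to[0,\bar\tau]$ are continuous, $\bar\tau>0$, and the initial data are continuous on $[-\bar\tau,0]$. We write
\[
d_X(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t)=\max_{i,j}|v_i(t)-v_j(t)|,
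\]
and $D_0=\max_{i,j}\max_{s,t\in[-\bar\tau,0]}|v_i(s)-v_j(t)|$.

\begin{defn}
A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$. It \emph{disperses} if $d_X(t)\to\infty$ and none of the velocities $v_i(t)$ converges. Given $N,d,\bar\tau$ and $\psi$, flocking is \emph{unconditional} if every solution flocks, for every continuous delay with values in $[0,\bar\tau]$.
\end{defn}

Unless stated otherwise, the dimension $d\ge1$ is arbitrary. All our examples lie on a line. Set
\[
\underline\psi(r)=\min_{[0,r]}\psi,\qquad \overline\psi(r)=\max_{[0,r]}\psi,\qquad
\kappa_N=\begin{cases}1,&N=2,\\ 1/2,&N\ge3.\end{cases}
\]

\begin{thm}[Unconditional flocking]\label{T1}
Assume that
\begin{equation}\label{new}
\int_0^\infty\frac{\underline\psi(r)}{\overline\psi(r)}\,e^{-\kappa_N\bar\tau\overline\psi(r)}\,dr=\infty .
\end{equation}
Then every solution of \eqref{cs} satisfies
\begin{equation}\label{decay}
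d_X(t)\le d^*,\qquad d_V(t)\le D_0e^{-C(t-8\bar\tau)},\qquad t\ge0,
\end{equation}
where $d^*,C>0$ depend only on $\psi$, $\bar\tau$, $\kappa_N$ and a bound on the initial data.
\end{thm}

For bounded $\psi$, condition \eqref{new} is equivalent to the integral condition in \eqref{old}. For two agents there is an exact test, which detects both too weak and too strong interaction.

\begin{thm}[Two agents]\label{T2}
Let $N=2$ and let $\psi$ be monotone. Flocking is unconditional if and only if
\begin{equation}\label{test}
\int_0^\infty\psi(r)\,e^{-\bar\tau\psi(r)}\,dr=\infty .
\end{equation}
If $\psi$ is nondecreasing and the integral is finite, there is a dispersing solution for some $C^\infty$ delay with $0\le\tau\le\bar\tau$ and $\tau'\le1$.
\end{thm}

\begin{thm}[Three or more agents]\label{T3}
Let $N\ge3$ and let $\psi$ be of class $C^1$ for large $r$. Assume that, as $r\to\infty$, either
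\begin{itemize}
\item[(i)] $r\psi'(r)\to c$ with $2/\bar\tau<c<\infty$, or
\item[(ii)] $\psi(r)/\ln r\to\infty$ and $\psi'(r)/\psi(r)\to0$.
\end{itemize}
Then there is a dispersing solution for some $C^\infty$ delay with $0\le\tau\le\bar\tau$ and $\tau'\le1$.
\end{thm}

No constant delay produces such examples on the line. For two agents and superlogarithmic growth, however, an arbitrarily small periodic modulation is enough.

\begin{thm}[Constant and modulated delays]\label{T4}\leavevmode
\begin{itemize}
\item[(a)] If $d=1$, $\tau$ is constant and $\int_0^\infty\psi=\infty$, then every solution flocks.
\item[(b)] Let $N=2$ and $\psi(r)/\ln r\to\infty$. For all $\tau_0>0$ and $0<\epsilon<1/\pi$, there is a dispersing solution for the delay $\tau(t)=\tau_0(1+\epsilon\cos(\pi t/\tau_0))$.
\end{itemize}
\end{thm}

\begin{cor}\label{C1}
Let $N\ge2$. For $\psi(r)=c\ln(e+r)$, $c>0$, flocking is unconditional if and only if $\kappa_Nc\bar\tau\le1$. For $\psi(r)=(1+r^2)^{-\beta}$, $\beta\in\R$, it is unconditional if and only if $0\le\beta\le1/2$.
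\end{cor}

Within the bounded setting of \cite{C1}, the exponent $3$ can be replaced by $\kappa_N$ and by nothing smaller, in the following sense.

\begin{cor}\label{C2}
Fix $N\ge2$ and $\bar\tau$, and let $K\to\infty$.
\begin{itemize}
\item[(a)] For fixed $k>0$ and fixed initial data, \eqref{decay} holds for all delays and all $k\le\psi\le K$ with $d^*+1/C=O(Ke^{\kappa_NK\bar\tau})$.
\item[(b)] For every $\kappa\in(0,\kappa_N)$ there are $k,c_0>0$, a delay and initial data, all independent of $K$, and influence functions $k\le\psi_K\le K$, for which \eqref{decay} forces $\min\{d^*,1/C\}\ge c_0e^{\kappa K\bar\tau}$.
\end{itemize}
\end{cor}

\begin{oss}
For $N\ge3$ we determine the critical constant, but we do not obtain an exact integral test like \eqref{test}. The delays in Theorems \ref{T2} and \ref{T3} are built together with the solution, and their derivatives are not bounded below.
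\end{oss}

Section 2 contains the two estimates behind the positive results. Sections 3--6 are devoted to the four theorems, and Section 7 to the corollaries.

\section{Preliminaries}

Rescaling time by $\bar\tau$ replaces $\psi$ with $\bar\tau\psi$. In Sections 2--5 we therefore take $\bar\tau=1$. We write $g(t)=t-\tau(t)$.

For a unit vector $\mathbf e\in\R^d$, put $u_i=\langle v_i,\mathbf e\rangle$. Let $M(t)$ and $m(t)$ be the maximum and the minimum of $u_i(s)$ over all $i$ and $s\in[t-1,t]$, and let $W=M-m$. Set $\Lambda_i=\sum_{j\ne i}a_{ij}$ and $E_i(t,s)=\exp(-\int_s^t\Lambda_i)$. For $0\le s\le t$,
\begin{equation}\label{voc}
u_i(t)=E_i(t,s)u_i(s)+\int_s^tE_i(t,\sigma)\sum_{j\ne i}a_{ij}(\sigma)\,u_j(g(\sigma))\,d\sigma .
\end{equation}
The weights on the right are nonnegative and have total mass one. In particular, \eqref{voc} is preserved when the same affine map is applied to all the $u_i$.

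The first lemma is \cite[Lemma 2.1]{C1}. It does not need a bound on $\psi$.

\begin{lem}\label{max}
For $T\ge0$ and $t\ge T-1$ we have $m(T)\le u_i(t)\le M(T)$. Hence $M$, $-m$ and $W$ are nonincreasing.
\end{lem}

\begin{proof}
Suppose that the level $M(T)+\epsilon$, $\epsilon>0$, is first reached by $u_i$ at a time $t>T$. Then \eqref{voc} gives $u_i(t)\le M(T)+\epsilon-\epsilon E_i(t,T)$, a contradiction. The lower bound is symmetric.
\end{proof}

The velocities are thus bounded, and local solutions (see \cite{HVL}) extend to all times. Moreover, there is $L>0$, depending only on a bound on the initial data, such that
\begin{equation}\label{L}
|x_j(t)-x_j(g(t))|\le L,\qquad t\ge0,\quad j=1,\dots,N.
\end{equation}

\begin{lem}\label{contr}
Let $T\ge0$ and $K\ge1$, and suppose that $0<k\le(N-1)a_{ij}\le K$ on $[T,T+8]$ for all $i\ne j$. Then
\[
W(T+8)\le\Big(1-\frac{k}{11K}\,e^{-\kappa_NK}\Big)W(T).
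\]
\end{lem}

\begin{proof}
If $W(T)=0$ there is nothing to prove. Otherwise we normalize so that $T=0$, $m(0)=0$ and $M(0)=1$, and we set $\delta=1-W(8)$. By Lemma \ref{max}, $0\le u_i\le1$, and $m(t)\le\delta$, $M(t)\ge1-\delta$ for $0\le t\le8$. Hence every closed unit interval in $[0,8]$ contains a time at which some $u_i\le\delta$, and a time at which some $u_{i'}\ge1-\delta$.

\emph{Case I: $N\ge3$.} Choose $t\in[\frac32,\frac52]$ with $u_i(t)\le\delta$, and then $t'$ with $|t'-t|\le\frac12$ and $u_{i'}(t')\ge1-\delta$. Let $I\subset[0,3]$ be the interval of length $1/K$ that ends at $\min\{t,t'\}$. For $\sigma\in I$, both $E_i(t,\sigma)$ and $E_{i'}(t',\sigma)$ are at least $e^{-K/2-1}$. Applying \eqref{voc} to $u$ and to $1-u$, and keeping only the common neighbours of $i$ and $i'$, we find
\[
2\delta\ge\frac{ke^{-K/2-1}}{N-1}\sum_{j\ne i,i'}\int_I\big[u_j(g(\sigma))+1-u_j(g(\sigma))\big]d\sigma\ge\frac{k}{2K}e^{-K/2-1}.
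\]
The claim follows because $4e<11$.

\emph{Case II: $N=2$.} Put $\rho=eK\delta/k\ge\delta$ and fix an agent $i$. Call a time $t\in[0,8]$ \emph{low} if $u_i(t)\le\rho$, and \emph{high} if $u_i(t)\ge1-\rho$. We claim that:
\begin{itemize}
\item[(A)] every closed interval $J\subset[0,8]$ of length $2+1/K$ contains a low time and a high time;
\item[(B)] if $t$ is low and $t'$ is high, then $e^{-K|t-t'|}\le2\rho$.
\end{itemize}
For (A), take $t$ in the last unit subinterval of $J$ with $u_j(t)\le\delta$ for some $j$. If $j=i$, then $t$ is low. Otherwise \eqref{voc} gives
\[
\delta\ge\frac ke\int_{t-1/K}^tu_i(g(\sigma))\,d\sigma ,
\]
so $g(\sigma)\in J$ is low for some $\sigma\in[t-1/K,t]$. High times are found in the same way from $1-u$. For (B), if $t'\le t$, then \eqref{voc} gives $\rho\ge e^{-K(t-t')}(1-\rho)$, which implies the claim. If $t<t'$, we use $1-u$.

By (A), there is a low time $t\in[2,5]$, and a high time within distance $1+\frac1{2K}$ of it. Then (B) yields
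\begin{equation}\label{rho}
2\rho\ge e^{-K-1/2}.
\end{equation}
The claim follows because $2e^{3/2}<11$.
\end{proof}

\begin{oss}\label{bdd}
If $d_X$ is bounded, then by \eqref{L} the weights stay between two positive constants. Lemma \ref{contr} then shows that the solution flocks.
\end{oss}

The exact test for two agents needs a finer fact. If $W$ decreases very little, each velocity is close to a square wave of period $2$, and the agents hardly separate.

\begin{lem}\label{drift}
Let $N=2$, $T\ge0$ and $K\ge1$, and suppose that $K/2\le a_{12},a_{21}\le K$ on $[T,T+8]$. Then, with an absolute constant $C_1$,
\[
\Big|\int_{T+4}^{T+6}(u_1-u_2)\,dt\Big|\le C_1\frac{e^K}K\big(W(T)-W(T+8)\big).
\]
\end{lem}

\begin{proof}
We may assume $W(T)>0$. We use the normalization and notation of the previous proof with $k=K/2$, so that $\rho=2e\delta$. Define $\epsilon$ by $2\rho=e^{-K(1-\epsilon)-2}$. By \eqref{rho},
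\[
\frac1K\le\epsilon\le\frac{e^{K\epsilon}}K=4e^3\,\frac{e^K}K\,\delta .
\]
It is therefore enough to prove that $\int_4^6u_i\,dt=1+O(\epsilon)$ for each $i$, with an absolute constant. This is trivial if $\epsilon\ge1/10$, so let $\epsilon<1/10$.

By (B), a low time and a high time are more than $1-\epsilon$ apart. Choose a low time $t_0\in[1,4]$. Given a low or high time $t_n\in[1,6)$, property (A) provides a time $t_{n+1}$ of the opposite type in $[t_n-1+\epsilon,t_n+1+2\epsilon]$. Necessarily
\[
1-\epsilon<t_{n+1}-t_n\le1+2\epsilon .
\]
We stop when $t_n\ge6$. This takes at most six steps, so $|t_n-t_0-n|\le12\epsilon$ throughout.

If $t_n$ is low and $n\ge1$, then for $s\in[t_{n-1},t_n]$ formula \eqref{voc} gives
\[
u_i(s)\le\min\{1,\rho e^{K(t_n-s)}\}\le\min\{1,e^{K(t_n-s-1+\epsilon)}\}.
\]
Thus $\int_{t_{n-1}}^{t_n}u_i\le1/K+3\epsilon\le4\epsilon$. If $t_n$ is high, the same bound holds for $1-u_i$. Consequently, $u_i$ is within $O(\epsilon)$ in $L^1(4,6)$ of the function that takes the values $1$ and $0$ alternately on the intervals $[t_0+n,t_0+n+1)$. That function has integral $1$ over $[4,6]$.
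\end{proof}

\begin{oss}\label{weak}
We recall the classical obstruction for integrable $\psi$. Take $d=1$, $\tau\equiv0$, $x_2=\dots=x_N$ and $r=x_1-x_2$. Then $\dot r+\frac N{N-1}\int_0^r\psi(|s|)\,ds$ is constant. If $r(0)=0$ and $\dot r(0)>2\int_0^\infty\psi$, the solution does not flock.
\end{oss}

\section{Proof of Theorem \ref{T1}}

We combine Lemma \ref{contr} with a discrete form of the Lyapunov argument of \cite{HL,RC,C1}. The function
\[
\phi(r)=\frac{\underline\psi(r)}{11(1+\overline\psi(r))}\,e^{-\kappa_N(1+\overline\psi(r))}
\]
is positive and nonincreasing. Since $\overline\psi\ge\psi(0)>0$, condition \eqref{new} gives $\int_0^\infty\phi=\infty$.

Let $D_n$ be the diameter of the set $\{v_i(s):1\le i\le N,\ 8n-1\le s\le8n\}$. It equals the maximum of $W(8n)$ over all unit vectors $\mathbf e$. By Lemma \ref{max}, $d_V(t)\le D_n$ for $t\ge8n$. Put
\[
r_n=d_X(0)+L+8(D_0+\dots+D_n).
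\]
On $[0,8n+8]$ we have $d_X\le r_n-L$, so all arguments of $\psi$ lie in $[0,r_n]$. Lemma \ref{contr}, with $k=\underline\psi(r_n)$ and $K=1+\overline\psi(r_n)$, gives $D_{n+1}\le(1-\phi(r_n))D_n$. Hence
\[
\int_{r_n}^{r_{n+1}}\phi\,dr\le8D_{n+1}\phi(r_n)\le8(D_n-D_{n+1}).
\]
Summing, we obtain $r_n\le d^*$ for all $n$, where $d^*$ is defined by
\begin{equation}\label{dstar}
\int_{r_0}^{d^*}\phi\,dr=8D_0 .
\end{equation}
Therefore $D_n\le D_0e^{-n\phi(d^*)}$, and \eqref{decay} holds with $C=\phi(d^*)/8$.\qed

\section{Proof of Theorem \ref{T2}}

If $\psi$ is nonincreasing, \eqref{test} is equivalent to $\int_0^\infty\psi=\infty$, and the result follows from Theorem \ref{T1} and Remark \ref{weak}. If $\psi$ is nondecreasing and bounded, both \eqref{test} and \eqref{new} hold. So we assume that $\psi$ is nondecreasing and tends to infinity.

\medskip\noindent\emph{Sufficiency.} For integers $n>\psi(0)$, let $r_n$ be the first point at which $\psi=n$. Condition \eqref{test} implies
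\begin{equation}\label{series}
\sum_n(r_n-r_{n-1})\,ne^{-n}=\infty .
\end{equation}
By Remark \ref{bdd}, it suffices to show that $d_X=|x_1-x_2|$ is bounded. Suppose it is not.

For each large $n$ with $r_n-r_{n-1}>2L$, let $T_n'$ be the first positive time at which $d_X=r_n-L$, and let $T_n$ be the last earlier time at which $d_X=r_{n-1}+L$. The intervals $[T_n,T_n']$ are disjoint. By \eqref{L}, both weights lie in $[n-1,n]$ on $[T_n,T_n']$.

Let $\mathcal W$ be the sum of the functions $W$ for the $d$ coordinate directions. We apply Lemma \ref{drift} to each coordinate, with $K=n$ and $T=T_n,T_n+2,\dots$, as long as $T+8\le T_n'$. The intervals $[T+4,T+6]$ cover $[T_n,T_n']$ except for a set of length at most $8$. Almost every time belongs to at most four of the intervals $[T,T+8]$. Thus
\[
r_n-r_{n-1}-2L\le\Big|\int_{T_n}^{T_n'}(v_1-v_2)\,dt\Big|\le8\mathcal W(0)+4C_1\frac{e^n}n\big(\mathcal W(T_n)-\mathcal W(T_n')\big).
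\]
Multiply by $ne^{-n}$ and sum. Since $\mathcal W$ is nonnegative and nonincreasing, these indices make a finite contribution to \eqref{series}. So do the indices with $r_n-r_{n-1}\le2L$. This is a contradiction.

\medskip\noindent\emph{Necessity.} Assume that $f=\psi e^{-\psi}$ is integrable. We take $d=1$, $x_1=-x_2=x$ and $v_1=-v_2=v$. Then \eqref{cs} reduces to
\begin{equation}\label{sym}
\dot x=v,\qquad\dot v(t)=-\lambda(t)\big(v(t)+v(g(t))\big),\qquad\lambda(t)=\psi\big(|x(t)+x(g(t))|\big).
\end{equation}
Choose $R\ge4$ with $\psi(R-2)\ge30$ and $4e^{22}\int_{R-2}^\infty f\le\frac12$. Note that $f$ is nonincreasing on $[R-2,\infty)$. On $[-1,0]$ put $v=-1$ and $x(t)=R-t$. By Lemma \ref{max}, $|v|\le1$ at all times.

Here and in Section 5, we say that $g$ \emph{switches} between two values on an interval if it passes from the first to the second monotonically and smoothly, with all derivatives vanishing at the endpoints.

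We construct times $t_m$, the function $g$ and the solution inductively, starting from $t_{-1}=t_0=0$. Suppose they are defined up to $t_{2n}$, and set
\[
y_n=x(t_{2n}),\qquad A_n=-v(t_{2n}),\qquad K_n=\psi(y_n).
\]
The induction hypothesis is $R=y_0\le\dots\le y_n$ and $A_n\ge\frac12$. Define
\[
t_{2n+1}=t_{2n}+1-\frac1{K_n},\qquad t_{2n+2}=t_{2n+1}+1-\frac{21}{K_n}.
\]
For $m=2n,2n+1$, let $g$ switch from $t_{m-1}$ to $t_m$ on $[t_m,t_m+1/K_n]$ and then stay equal to $t_m$ until $t_{m+1}$. Since $K_0\le\dots\le K_n$, we have $t_m-t_{m-1}\le1-1/K_n$. Hence $0\le\tau\le1$. Also $\tau$ is smooth and $\tau'\le1$.

On $[t_{2n},t_{2n+2}]$ we have $x(t)+x(g(t))\ge2y_n-4\ge y_n$, so $\lambda\ge K_n$. After each switch, \eqref{sym} gives $|v(t)+v(t_m)|\le2e^{1-K_n(t-t_m)}$. Therefore, for $m=2n,2n+1$,
\[
\int_{t_m}^{t_{m+1}}|v(t)+v(t_m)|\,dt\le\frac4{K_n},\qquad|v(t_{m+1})+v(t_m)|\le2e^{22-K_n}.
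\]
It follows that $A_{n+1}\ge A_n-4e^{22-K_n}$ and
\begin{align*}
y_{n+1}-y_n&\ge A_n\Big(1-\frac1{K_n}\Big)-\big(A_n+2e^{22-K_n}\big)\Big(1-\frac{21}{K_n}\Big)-\frac8{K_n}\\
&\ge\frac2{K_n}-2e^{22-K_n}\ge\frac1{K_n}.
\end{align*}
Since also $y_{q+1}-y_q\le2$ for all $q$, we get
\[
\sum_{q=0}^ne^{-K_q}\le\sum_{q=0}^n(y_{q+1}-y_q)f(y_q)\le\int_{R-2}^\infty f\,dr .
\]
As $A_0=1$, this gives $A_{n+1}\ge\frac12$ and closes the induction.

The inequality $y_{n+1}-y_n\ge1/\psi(y_n)$ forces $y_n\to\infty$. Moreover, $v(t_{2n})\le-\frac12$ and $v(t_{2n+1})\ge\frac14$ for all $n$. Hence the solution disperses.\qed

\section{Proof of Theorem \ref{T3}}

We let all agents oscillate together between two velocities. They relax at different rates $\Lambda_i$, so their velocities differ during each transition. By making the delay point briefly at such a moment, we move the agents relative to one another.

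Take $d=1$, regard $x$ and $v$ as vectors in $\R^N$, and write $\one=(1,\dots,1)$. Fix $h\in(0,\frac18]$, and put $p=\frac12-h$ and $t_m=mp$. On $[-1,0]$ let $v_i(t)=\cos(\pi t/p)$ and $\dot x_i=v_i$, with $x(0)$ to be chosen. Then $v(t_{-1})=-\one$, $v(t_0)=\one$, and $|v_i|\le1$ at all times.

For $m\ge0$, we call $[t_m,t_{m+1}]$ the $m$-th \emph{phase}. During it, $g$ moves from $t_{m-2}$ to $t_{m-1}$ in one of two ways, which depend on parameters $\eta\in(0,h]$ and $s\in[0,p]$.
\begin{itemize}
\item In a \emph{plain} phase, $g$ switches to $t_{m-1}$ on $[t_m,t_m+\eta]$ and stays there.
\item In a \emph{reading} phase, $g$ switches to $t_{m-2}+s$ on $[t_m,t_m+\eta]$ and stays there until $t_m+h$. It then switches to $t_{m-1}$ on $[t_m+h,t_m+h+\eta]$ and stays there.
\end{itemize}
In both cases $\tau$ is smooth, $\tau'\le1$, and $p\le\tau\le2p+2h=1$.

The $n$-th \emph{block} consists of the phases $4n,\dots,4n+3$. Exactly one of them, the third or the fourth, is a reading phase. This choice and the parameters $\eta,s$ are fixed at the start of the block. Whatever they are, throughout the block
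\begin{equation}\label{frozen}
\big|\,|x_i(t)-x_j(g(t))|-|x_i(t_{4n})-x_j(t_{4n})|\,\big|\le4 .
\end{equation}
Define
\begin{gather*}
\ell_n=\exp\Big(-(p-2h)\min_i\min_{[t_{4n},t_{4n+4}]}\Lambda_i\Big),\\
\omega_n=\max\{d_V(t_{4n-1}),d_V(t_{4n})\},\qquad A_n=v_1(t_{4n})-v_1(t_{4n-1}).
\end{gather*}
In each phase $m$ of the block, $g=t_{m-1}$ on $[t_m+2h,t_{m+1}]$. So \eqref{voc} gives
\begin{equation}\label{step}
\Big|v_i(t_{m+1})-\sum_{j\ne i}\pi_{ij}v_j(t_{m-1})\Big|\le2\ell_n ,
\end{equation}
where $\pi_{ij}$ is a weighted time average of $a_{ij}/\Lambda_i$ and $\sum_{j\ne i}\pi_{ij}=1$. By induction,
\begin{equation}\label{amp}
v_i(t_{4n})\ge1-4\sum_{q<n}\ell_q,\qquad v_i(t_{4n-1})\le-1+4\sum_{q<n}\ell_q .
\end{equation}

\begin{lem}\label{block}
Let $0<\epsilon\le1$, and let $(b_{ij})$ be a constant nonnegative matrix with zero diagonal and row sums $\lambda_i\ge1$. Suppose that, for all $i$ and throughout the $n$-th block,
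\[
\sum_{j\ne i}|a_{ij}(t)-b_{ij}|\le\epsilon\lambda_i,\qquad\eta\lambda_i\le\epsilon,\qquad\ell_n\le\epsilon,\qquad\omega_n\le\epsilon .
\]
Put $P=(b_{ij}/\lambda_i)$ and $\zeta(s)=(e^{-\lambda_1s},\dots,e^{-\lambda_Ns})$. Then, for some $\chi\in\R$,
\[
x(t_{4n+4})-x(t_{4n})=\chi\one\pm hA_nP\zeta(s)+O(\epsilon).
\]
The sign is $+$ if the third phase is the reading phase, and $-$ if the fourth is. In each coordinate, the constant in $O(\epsilon)$ is absolute.
\end{lem}

\begin{proof}
We write the proof with the indices of the block $n=0$. Put $\alpha=v_1(t_0)$ and $\alpha'=v_1(t_{-1})$, so that $A_n=\alpha-\alpha'$. By \eqref{step}, for $-1\le m\le4$ we have $v(t_m)=\alpha\one+O(\epsilon)$ if $m$ is even, and $v(t_m)=\alpha'\one+O(\epsilon)$ if $m$ is odd. The assumption on the weights gives
\begin{equation}\label{lin}
\lambda_i^{-1}\dot v_i(t)+v_i(t)=\big(Pv(g(t))\big)_i+O(\epsilon).
\end{equation}
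Since $P\one=\one$, the right-hand side equals $\alpha'+O(\epsilon)$ in the first phase and $\alpha+O(\epsilon)$ in the second, except during the switches. When \eqref{lin} is solved for $v_i$, a switch contributes $O(\eta\lambda_i)=O(\epsilon)$. Thus
\[
v(t_0+s)=\alpha'\one+A_n\zeta(s)+O(\epsilon),\qquad v(t_1+s)=\alpha\one-A_n\zeta(s)+O(\epsilon).
\]
Next, integrate \eqref{lin} over the block. Since $v(t_4)-v(t_0)=O(\epsilon)$,
\[
x(t_4)-x(t_0)=P\int_{t_0}^{t_4}v(g(t))\,dt+O(\epsilon).
\]
The switches have total length $5\eta=O(\epsilon)$. For a time $h-\eta$, the function $g$ equals $t_0+s$ or $t_1+s$, according to the choice of the reading phase. At all remaining times $g\in\{t_{-1},t_0,t_1,t_2\}$, where $v$ is a multiple of $\one$ up to $O(\epsilon)$. The formula follows.
\end{proof}

\noindent\emph{Proof in case (i).} Here $c>2$. Choose $h\in(0,\frac18]$ and $\gamma\in(0,\frac12)$ so that $c(p-2h)>1+2\gamma$. Put $s_0=\gamma/(Nc)$, and note that $(N-1)s_0<p$.

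\emph{Step 1: a cone of configurations with distinct relaxation rates.} For $w\in\R^N$ with distinct coordinates, let
\[
\mu_i(w)=\frac c{N-1}\sum_{j\ne i}\ln|w_i-w_j| .
\]
For $i\ne l$, the equality $\mu_i(w)=\mu_l(w)$ means that
\[
\prod_{j\ne i,l}(w_i-w_j)^2=\prod_{j\ne i,l}(w_l-w_j)^2 .
\]
Since $N\ge3$, this is a nontrivial polynomial equation. It is invariant under dilations and under adding multiples of $\one$. Hence there is a unit vector $z\in H:=\one^\perp$ with distinct coordinates and distinct values $\mu_i(z)$. On $H$, define
\[
Q(y)=\langle y,z\rangle^2-\theta|y|^2,\qquad Z=\{w\in H:|w|=1,\ Q(w)\ge0\}.
\]
As $\theta\uparrow1$, the compact set $Z$ shrinks to $\{\pm z\}$. Fix $\theta\in(0,1)$ so that every $w\in Z$ has distinct coordinates and distinct values $\mu_i(w)$.

\emph{Step 2: the induction hypothesis.} Let $y_n$ be the orthogonal projection of $x(t_{4n})$ onto $H$, and let $R_n=|y_n|$. We take $x(0)=R_0z$ with $R_0$ large. We shall choose the blocks so that
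\begin{equation}\label{ind}
Q(y_n)>0,\qquad G_n:=Q(y_n)^{(1+\gamma)/2}\ge G_0+\frac n3,\qquad\omega_n\le\frac1{R_n}.
\end{equation}
This holds for $n=0$. Assume it up to $n$, and write $R=R_n$ and $w=y_n/R\in Z$. Since $R^{1+\gamma}\ge G_n\ge G_0$, the number $R$ is large when $R_0$ is. All asymptotic symbols below refer to $R\to\infty$, and are uniform in $w\in Z$ and in the choices made in the block.

Put $b_{ij}=\psi(R|w_i-w_j|)/(N-1)$ for $i\ne j$. From $r\psi'(r)\to c$ and \eqref{frozen} we obtain
\[
\psi(R)=(c+o(1))\ln R,\qquad\lambda_i=\psi(R)+\mu_i(w)+o(1),\qquad a_{ij}(t)=b_{ij}+O(1/R),
\]
and $P_{ij}=\frac1{N-1}+o(1)$ for $i\ne j$. In particular $\ell_n\le R_n^{-1-2\gamma}$, and the same holds for the earlier blocks. For $R_0$ large,
\begin{equation}\label{loss}
\sum_{q\le n}\ell_q\le\sum_{q=0}^\infty\Big(G_0+\frac q3\Big)^{-\frac{1+2\gamma}{1+\gamma}}\le\frac18 .
\end{equation}
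So $A_n\ge1$ by \eqref{amp}. Choosing $\eta$ small, we can apply Lemma \ref{block} with $\epsilon=1/R$.

\emph{Step 3: choice of the reading time.} Let $\xi=\nabla Q(y_n)\in H$. Since $Q$ is nondegenerate, $|\xi|$ lies between two positive multiples of $R$. Also $P^T\xi=-\xi/(N-1)+o(R)$. For $\nu=0,\dots,N-1$,
\[
\langle\xi,P\zeta(\nu s_0)\rangle=e^{-\nu s_0\psi(R)}\sum_i(P^T\xi)_i\,\vartheta_i^{\nu},\qquad\vartheta_i=e^{-s_0(\lambda_i-\psi(R))}.
\]
The nodes $\vartheta_i=e^{-s_0\mu_i(w)}+o(1)$ are bounded and uniformly separated. The Vandermonde matrix $(\vartheta_i^\nu)$ therefore has a uniformly bounded inverse. Hence, with a fixed $c_1>0$, some $\nu$ satisfies
\[
|\langle\xi,P\zeta(\nu s_0)\rangle|\ge c_1Re^{-(N-1)s_0\psi(R)}=R^{1-\gamma+\gamma/N+o(1)}.
\]
Take $s=\nu s_0$, and choose the reading phase so that $\pm\langle\xi,P\zeta(s)\rangle>0$. Since $\xi\perp\one$ and $y_{n+1}-y_n=O(1)$, Lemma \ref{block} gives
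\begin{align*}
Q(y_{n+1})-Q(y_n)&=\langle\xi,y_{n+1}-y_n\rangle+Q(y_{n+1}-y_n)\\
&\ge hR^{1-\gamma+\gamma/N+o(1)}-O(1)\ge R^{1-\gamma}\ge Q(y_n)^{(1-\gamma)/2}.
\end{align*}
Thus $Q(y_{n+1})\ge Q(y_n)(1+1/G_n)$, and so $G_{n+1}\ge G_n(1+1/G_n)^{1/2}\ge G_n+\frac13$.

\emph{Step 4: closing the induction.} In \eqref{step} we have $\pi_{ij}\ge\frac1{2(N-1)}$ for $j\ne i$. Any two rows of $(\pi_{ij})$ therefore share a mass of at least $\frac{N-2}{2(N-1)}\ge\frac14$. It follows that $d_V(t_{m+1})\le\frac34d_V(t_{m-1})+4\ell_n$ in each phase of the block. Since $R_{n+1}=R+O(1)$,
\[
\omega_{n+1}\le\frac9{16}\omega_n+7\ell_n\le\frac9{16R}+7R^{-1-2\gamma}\le\frac1{R_{n+1}} .
\]
This proves \eqref{ind} for all $n$. Hence $R_n\to\infty$, and so $d_X(t)\to\infty$. By \eqref{amp} and \eqref{loss}, $v_i(t_{4n})\ge\frac12$ and $v_i(t_{4n-1})\le-\frac12$ for all $i$ and $n$. The solution disperses.

\medskip\noindent\emph{Proof in case (ii).} Take $h=\frac18$. We construct a solution with $x_2=\dots=x_N$, and put $R_n=x_1(t_{4n})-x_2(t_{4n})$. Fix $\epsilon\in(0,\frac12)$ so small that the error in Lemma \ref{block} is at most $h/20$ in each coordinate. We show by induction that $R_n\ge R_0+nh/10$, provided $R_0$ is large.

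Assume this up to $n$. Let $b_{1j}=b_{j1}=\psi(R_n)/(N-1)$ for $j\ge2$, and let all other entries be zero. Then $\lambda_1=\psi(R_n)$, and $\lambda_j=\psi(R_n)/(N-1)$ for $j\ge2$. By \eqref{frozen} and $\psi'/\psi\to0$, the weights $a_{1j}$ and $a_{j1}$ equal $b_{1j}(1+o(1))$. The other weights are at most $\overline\psi(1)=o(\psi(R_n))$.

Since $\psi(r)/\ln r\to\infty$, we have $\ell_q\le R_q^{-2}$ for $q\le n$. Hence $4\sum_{q\le n}\ell_q\le\epsilon$ for $R_0$ large. By \eqref{amp} and $|v_i|\le1$, we get $\omega_n\le\epsilon$ and $A_n\ge1$. So Lemma \ref{block} applies for small $\eta$.

Let the third phase be the reading phase, with $s=1/\psi(R_n)$. Then
\[
(P\zeta(s))_1-(P\zeta(s))_2=e^{-1/(N-1)}-e^{-1}>\tfrac15 ,
\]
and therefore $R_{n+1}\ge R_n+h/5-h/10$. This closes the induction. As in case (i), \eqref{amp} shows that no velocity converges.\qed

\section{Proof of Theorem \ref{T4}}

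(a) We use a delayed version of the well-known first-order reduction on the line (see \cite{HKPZ}, and \cite{HR} for a related functional). Let $\Psi(y)=\int_0^y\psi(|r|)\,dr$. Differentiation shows that, for each $i$,
\[
v_i(t)+\frac1{N-1}\sum_{j\ne i}\Psi\big(x_i(t)-x_j(t-\tau)\big)
\]
is constant for $t\ge\tau$. The velocities are bounded, so all these sums are bounded. At a given time, let $i$ be a rightmost agent. By \eqref{L}, every term of its sum is at least $\Psi(-L)$, and one term is at least $\Psi(d_X(t)-L)$. Since $\Psi(y)\to\infty$ as $y\to\infty$, the diameter $d_X$ is bounded. Remark \ref{bdd} completes the proof.

\medskip
(b) We rescale time so that $\tau_0=1$, and use \eqref{sym} with the increasing function $g(t)=t-1-\epsilon\cos\pi t$. Let $a\in(0,\epsilon/2)$ solve $2a=\epsilon\cos\pi a$, and put $t_m=m+(-1)^ma$. Then
\[
g(t_m)=t_{m-1},\qquad g'(t_m)=1+\epsilon\pi\sin\pi a>1 .
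\]
By periodicity, there are $0<\eta<\eta'\le a/4$ such that, with $J_m=[t_m+\eta',t_{m+1}-\eta']$,
\begin{equation}\label{incl}
g\big([t_m+\eta,t_{m+1}-\eta]\big)\subset J_{m-1}\qquad\text{for all }m.
\end{equation}
Choose $R\ge6$ so that $\psi(r)\ge2\ln r/(\eta'-\eta)$ for $r\ge R$, and $2\sum_{m\ge0}(R+am)^{-2}\le a/2$.

On $[-1-\epsilon,0]$, take a continuous $v$ with $|v|\le1$ that equals $(-1)^{m+1}$ at the points of each $J_m$. Let $\dot x=v$ there, with $x(0)=R$. Then $|v|\le1$ at all times. For $m\ge-1$, put $A_m=\min_{J_m}(-1)^{m+1}v$. On $[0,t_0-\eta']$ we have $v(g(t))=-1$ by \eqref{incl}. Since $v(0)=1$, it follows that $v=1$ there, and so $A_{-1}=1$.

Let $m\ge0$, and suppose that $A_l\ge1-a/2$ for $-1\le l<m$. Since $|J_{2n+1}|\ge1+3a/2$, for $2\le2n+2\le m$ we have
\[
x(t_{2n+2})-x(t_{2n})\ge\Big(1-\frac a2\Big)|J_{2n+1}|-\big(2-|J_{2n+1}|\big)\ge2a .
\]
Hence, for $t\in[t_m,t_{m+1}]$, both $x(t)$ and $x(g(t))$ are at least $R+am-3$. This gives $\lambda(t)\ge2\ln(R+am)/(\eta'-\eta)$. Integrating \eqref{sym} from $t_m+\eta$ to a point of $J_m$ and using \eqref{incl}, we obtain
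\[
A_m\ge A_{m-1}-2(R+am)^{-2}.
\]
By the choice of $R$, this yields $A_m\ge1-a/2$ and closes the induction. Thus $x(t)\to\infty$ and $v$ has no limit.\qed

\section{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{C1}]
For $\psi(r)=c\ln(e+r)$, the integrand in \eqref{new} is $(e+r)^{-\kappa_Nc\bar\tau}/\ln(e+r)$. So Theorem \ref{T1} applies when $\kappa_Nc\bar\tau\le1$. Otherwise Theorem \ref{T2} (for $N=2$) or Theorem \ref{T3}(i) (for $N\ge3$) gives a dispersing solution.

For $\psi(r)=(1+r^2)^{-\beta}$, use Theorem \ref{T1} if $0\le\beta\le\frac12$, Remark \ref{weak} if $\beta>\frac12$, and Theorem \ref{T2} or Theorem \ref{T3}(ii) if $\beta<0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Part (a) follows from \eqref{dstar} and the formula for $C$ after it, since $\sup(1/\phi)=O(Ke^{\kappa_NK\bar\tau})$.

For (b), put $k=1/(\kappa\bar\tau)$ and $\psi(r)=k\ln(e+r)$. As $\kappa_Nk\bar\tau>1$, there is a dispersing solution. Keep its delay and initial data, and let $\psi_K=\min\{\psi,K\}$. These influence functions are Lipschitz, so solutions are unique. By \eqref{L}, the solution for $\psi_K$ coincides with the dispersing one until $d_X$ reaches $e^{\kappa K\bar\tau}-e-L$. On the other hand, \eqref{decay} and $d_V\le D_0$ imply
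\[
\sup_{t\ge0}d_X(t)\le\min\Big\{d^*,\ d_X(0)+8\bar\tau D_0+\frac{D_0}C\Big\}.
\]
Comparing the two bounds for large $K$ proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CH} Y.-P. Choi and J. Haskovec, Cucker--Smale model with normalized communication weights and time delay, arXiv:1608.06747.
\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures, \emph{J. Dynam. Differential Equations} (2025), arXiv:2407.06647.
\bibitem{C1} E. Continelli, Asymptotic flocking for the Cucker--Smale model with time variable time delays, arXiv:2206.11770.
\bibitem{C2} E. Continelli, A note on the Cucker--Smale model with time delay and communication failures, arXiv:2501.17743.
\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.
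\bibitem{HKPZ} S.-Y. Ha, J. Kim, J. Park and X. Zhang, Complete cluster predictability of the Cucker--Smale flocking model on the real line, \emph{Arch. Ration. Mech. Anal.} 231 (2019), 319--365.
\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker--Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.
\bibitem{HR} J. Haskovec and M. Rodriguez Cartabia, Flocking with finite communication speed: a Doppler-inspired Lyapunov approach, arXiv:2610.33170.
\bibitem{MT} S. Motsch and E. Tadmor, Heterophilious dynamics enhances consensus, \emph{SIAM Rev.} 56 (2014), 577--621.
\bibitem{MOR} D. M\"uller, A. Otto and G. Radons, Laminar chaos, \emph{Phys. Rev. Lett.} 120 (2018), 084102.
\bibitem{MV} D. M\"uller-Bender and R. N. Valani, Intermittent flocking and fractal collective order induced by time-varying delays, arXiv:2608.19887.
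\bibitem{PT} C. Pignotti and E. Tr\'elat, Convergence to consensus of the general finite-dimensional Cucker--Smale model with time-varying delays, arXiv:1707.05020.
\bibitem{RC} M. Rodriguez Cartabia, The Cucker--Smale model with time delay, arXiv:2008.09530.
\bibitem{Y} J. A. Yorke, Asymptotic stability for one dimensional differential-delay equations, \emph{J. Differential Equations} 7 (1970), 189--202.
\end{thebibliography}
\end{document}
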